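# CONICAL OPEN MAPPING THEOREMS FOR MATRIX VARIABLES: UNIFORM BOUNDS AND UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be the cone of all tuples of self-adjoint Hilbert–Schmidt operators that satisfy a homogeneous linear matrix inequality with real coefficients, and let $T$ be a real matrix acting on such tuples. We show that $T$ is open relative to $K$ if and only if $T(K)$ is closed. This always holds when the coefficient matrices are diagonal. Hence Hoffman's error bound for homogeneous systems holds for Hermitian matrix variables, with a constant independent of their size. We prove that the best such constant is uncomputable: for nonzero integer data of bit size $L$ it lies between $2^{-cL}$ and $2^{cL}$, and no algorithm approximates it within a factor $2^{L^\theta}$ if $\theta<1$. We also prove that, once a single $2\times2$ block is admitted, relative openness is $\Sigma^0_2$-complete. So are Jameson's property (G) for $K$ and the kernel of $T$, and strong CHIP and linear regularity for their polar cones. The proofs encode quantum values of nonlocal games as openness constants.

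**AMS subject classifications.** Primary 90C25; Secondary 03D35, 46L07, 47A63, 81P45, 90C22.

**Key words.** Error bound, Hoffman constant, linear matrix inequality, linear regularity, nonlocal game, open mapping theorem, property (G), strong CHIP, undecidability.

## 1. Introduction

Bauschke and Borwein [1] call a continuous linear operator $T$ between Hilbert spaces *open relative to* a closed convex cone $K$ if
$$\delta B\cap T(K)\subseteq T(B\cap K)$$
for some $\delta>0$, where $B$ denotes the closed unit ball of either space. They ask when such a $\delta$ exists, and they show that closedness of $T(K)$ is necessary but not sufficient. In dual form, closedness is a constraint qualification and $1/\delta$ is the constant in a linear error bound.

We take up this question for cones described by finitely many numbers, with variables that are matrices of arbitrary size. Our standing assumption is that

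$$\boxed{\Lambda_1,\dots,\Lambda_g\text{ are real symmetric }n\times n\text{ matrices, and }T\text{ is a real }m\times g\text{ matrix.}}$$

We call $(T,\Lambda)$ a *system*. Let $H_k$ be the real Hilbert space of Hermitian $k\times k$ matrices, with $\langle P,Q\rangle=\operatorname{tr}PQ$. Let $H_\infty$ be the corresponding space of self-adjoint Hilbert–Schmidt operators on $\ell^2$. For $1\le k\le\infty$ and $X\in H_k^g$, put
$$\Lambda(X):=\sum_i\Lambda_i\otimes X_i,\qquad K_k:=\{X\in H_k^g:\Lambda(X)\succeq0\},\qquad (TX)_j:=\sum_iT_{ji}X_i .$$
Several inequalities are combined by taking direct sums, and an equation counts as two inequalities.

For a fixed finite $k$ and integer data, Tarski's theorem decides closedness and openness, and computes the best $\delta$ to any accuracy. Much more explicit information is also available: closedness criteria [10, 14], error bounds [11, 20], and methods for computing or estimating Hoffman's constant [7, 15, 16]. Allowing all sizes $k$ at once can even simplify a problem. For instance, inclusion between the bounded solution sets of two monic linear matrix inequalities becomes a single semidefinite program [6]. One might therefore expect a finite criterion for the existence of a $\delta$ that works for every size, and a method for finding the best one. We show that neither exists.

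The results are as follows.

- **R1** $T$ is open relative to $K_\infty$ if and only if $T(K_\infty)$ is closed, and if and only if one $\delta$ works for all finite $k$ (Theorem 2.1).
- **R2** These conditions hold when the $\Lambda_i$ are diagonal (Theorem 2.2). For arbitrary $\Lambda$, a linear error bound for scalar variables extends to matrix variables, with a constant independent of $k$ (Theorem 2.3).
- **R3** For a nonzero integer matrix of bit size $L$, the best homogeneous Hoffman constant valid for all $k$ lies between $2^{-cL}$ and $2^{cL}$. If $\theta<1$, no algorithm approximates it within a factor $2^{L^\theta}$ (Theorem 4.2).
- **R4** For integer systems with one $2\times2$ block and otherwise diagonal coefficients, openness relative to $K_\infty$ is $\Sigma_2^0$-complete. Closedness of $T(K_k)$ for all finite $k$ is $\Pi^0_1$-complete (Theorem 5.2).
- **R5** For two cones of the form $K_\infty$ with integer data, linear regularity is decidable. Property (G) is undecidable, and so are strong CHIP and linear regularity of the two polar cones (Corollaries 2.1 and 5.1).

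The main results are **R3** and **R4**. By **R3**, no amount of computation improves substantially, in the worst case, on the estimate given by Cramer's rule. By **R4**, every sufficient condition for openness that has mechanically checkable finite certificates misses some open system.

The source of the undecidability is the work of Ji, Natarajan, Vidick, Wright and Yuen [8], of Mousavi, Nezhadi and Yuen [13], and of Slofstra [19] on nonlocal games, which we quote. Quantum correlations and measurements have been linked to matrix cones before [2, 5, 18], and undecidability is known for statements about noncommutative polynomial inequalities [4]. The new step here is to realize the value of an arbitrary game, in all dimensions simultaneously, through the openness constants of one linear system (Theorems 4.1 and 5.1).

Some notation is needed. Norms of variables are Hilbert–Schmidt norms, and tuples carry the $\ell^2$-sum norm. For a real matrix $A$ acting on tuples, $\|A\|$ is the operator norm, $A^*$ the transpose, and $A^\dagger$ the Moore–Penrose inverse. Thus $\|AX\|\le\|A\|\|X\|$ for every $k$. The *size* of an integer matrix is $\sum_{i,j}(1+\lceil\log_2(1+|A_{ij}|)\rceil)$.

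We write $P=P_+-P_-$ and $|P|=P_++P_-$ for the usual decomposition, applied coordinatewise to tuples. The distance from $P$ to the positive semidefinite cone is $\|P_-\|$. We often use that $0\preceq P\preceq Q$ implies $\|P\|\le\|Q\|$. For $e\in\mathbf R^g$, $e\otimes P$ is the tuple $(e_iP)_i$. The distance to a set $S$ is $d(\cdot,S)$, and $S^\ominus$ is its negative polar cone.

A property is $\Pi^0_1$ if it has the form $\forall k\,\varphi$ with $\varphi$ decidable, and $\Sigma^0_2$ if it has the form $\exists j\,\forall k\,\varphi$. The negation of a $\Sigma_2^0$ property is $\Pi^0_2$. Completeness refers to computable many-one reductions.

## 2. Basic properties

### $T$ is open relative to $K_\infty$ $\Leftrightarrow$ $T(K_\infty)$ is closed

**Definition 2.1.** For $1\le k\le\infty$, the *openness constant* $\kappa_k\in[0,+\infty]$ of a system is
$$\kappa_k:=\sup_{Y\in B\cap T(K_k)}\ \min\{\|X\|:X\in K_k,\ TX=Y\}.$$

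Thus $T$ is open relative to $K_k$ exactly when $\kappa_k<\infty$, and the best $\delta$ is $1/\kappa_k$.

**Theorem 2.1.** *We have $\kappa_1\le\kappa_2\le\cdots$ and $\kappa_\infty=\sup_{k<\infty}\kappa_k$. Moreover, $T(K_\infty)$ is closed if and only if $\kappa_\infty<\infty$.*

*Proof.* Let $k<l\le\infty$. Padding with zeros embeds $K_k$ in $K_l$. Compression to a principal $k\times k$ block maps $K_l$ into $K_k$, commutes with $T$, and does not increase norms. Hence $\kappa_k\le\kappa_l$.

Put $\kappa:=\sup_{k<\infty}\kappa_k$, and suppose first that $\kappa<\infty$. Given $Y\in T(K_\infty)$, its upper left $k\times k$ corner has a preimage in $K_k$ of norm at most $\kappa\|Y\|$. A weak cluster point of these preimages lies in $K_\infty$, is mapped to $Y$, and obeys the same bound. So $\kappa_\infty=\kappa$, and $T(K_\infty)$ is closed by [1, Theorem 2.1].

Now suppose $\kappa=\infty$. Choose finite $k_j$ and $Y^j\in T(K_{k_j})$ with $\|Y^j\|\le2^{-j}$, such that every preimage of $Y^j$ in $K_{k_j}$ has norm at least $j$. The block diagonal tuple $Y:=\bigoplus_jY^j$ belongs to $\operatorname{cl}T(K_\infty)$. A preimage of $Y$ in $K_\infty$ would compress to a preimage of each $Y^j$, so its norm would be at least $j$ for every $j$. Hence $Y\notin T(K_\infty)$. $\square$

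### Diagonal systems are open

**Theorem 2.2.** *Suppose $K_k=\{X:a_i(X)\succeq0,\ i=1,\dots,n\}$, where the $a_i$ are real linear forms. Then $\kappa_\infty<\infty$. If $T$ and the $a_i$ have integer entries and total size $L$, then $\kappa_\infty\le2^{cL}$ for an absolute constant $c$.*

*Proof.* We use the Goldman–Tucker partition, as Peña [15] does for scalar variables. Let $I$ be the set of those $i$ for which $a_i$ vanishes on $K_1\cap\ker T$. There is $e\in\mathbf R^g$ with
$$Te=0,\qquad a_i(e)=0\ \ (i\in I),\qquad a_i(e)\ge1\ \ (i\notin I).\tag{2.1}$$
For $i\in I$, Farkas' lemma gives $\mu_j\ge0$ such that $a_i+\sum_j\mu_ja_j$ lies in the row space of $T$. Evaluation at $e$ shows that $\mu_j=0$ for $j\notin I$. Summing over $i\in I$, we find $\lambda_i$ and $u\in\mathbf R^m$ with
$$\lambda_i\ge1\ \ (i\in I),\qquad\sum_{i\in I}\lambda_ia_i=u^*T.\tag{2.2}$$

Let $X\in K_k$ and $Y:=TX$. By (2.2), $0\preceq a_i(X)\preceq u^*Y$ for $i\in I$. Let $J$ be the matrix formed by the rows of $T$ and the $a_i$ with $i\in I$, and put $X':=J^\dagger JX$. Then
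$$JX'=JX,\qquad \|X'\|\le\|J^\dagger\|(1+n\|u\|)\|Y\|.$$
By (2.1), the tuple
$$X'':=X'+e\otimes\sum_{i\notin I}a_i(X')_-$$
lies in $K_k$ and satisfies $TX''=Y$. Therefore
$$\kappa_\infty\le\Big(1+\|e\|\sum_i\|a_i\|\Big)\|J^\dagger\|\,(1+n\|u\|).$$

For integer data, the matrix formed by $T$ and all the $a_i$ has at most $L$ rows and columns, and its minors are at most $2^L$ in absolute value. Cramer's rule, applied on minimal faces of the polyhedra (2.1) and (2.2), provides $e$ and $u$ of norm $2^{O(L)}$; see [17, Chapter 10]. If $J$ has rank $r\geq 1$, it has an invertible $r\times r$ submatrix $J_0$, and $\|J^\dagger\|\le\|J_0^{-1}\|\le r2^L$. This proves the last assertion. $\square$

The scalar constant $\kappa_1$ gives no bound on the others.

**Example 2.1.** Let $K_k$ be the cone of positive semidefinite triples, let $0<\varepsilon<1$, and put
$$TX:=(X_1-X_2,\ \varepsilon X_1+\varepsilon X_2+X_3).$$
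Then $\kappa_1\le1$ and $\kappa_2\ge1/(\sqrt3\,\varepsilon)$.

*Proof.* A point $y\in T(K_1)$ has the preimage $((y_1)_+,(y_1)_-,y_2-\varepsilon|y_1|)$, of norm at most $\|y\|$.

For $k=2$, let $X_1,X_2$ be the projections onto two real lines whose angle has sine $\varepsilon$, and let $X_3=0$. Then $\|X\|=\sqrt2$ and $\|TX\|\le\sqrt6\,\varepsilon$. Every preimage of $TX$ in $K_2$ has the form $(X_1-Q,X_2-Q,2\varepsilon Q)$, with $0\preceq Q\preceq X_1$ and $Q\preceq X_2$. This forces $Q=0$. $\square$

### Error bounds pass to matrix variables

The first step of the next proof uses the normal form familiar from facial reduction; compare [14, 20].

**Theorem 2.3.** *Suppose $d(x,K_1)\le\gamma\|\Lambda(x)_-\|$ for some $\gamma$ and all $x\in\mathbf R^g$. Then there is $\gamma'$ such that*
$$d(X,K_k)\le\gamma'\|\Lambda(X)_-\|\qquad\text{for all }k\le\infty\text{ and }X\in H_k^g.$$

*Proof.* Fix $e$ in the relative interior of $K_1$, and let $M:=\operatorname{span}K_1$. Let $\Lambda^0$ be the compression of $\Lambda$ to $\ker\Lambda(e)$. If $x\in M$, then $e\pm tx\in K_1$ for small $t$, so $\Lambda(x)$ annihilates $\ker\Lambda(e)$.

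*Claim 1:* If $x\in\mathbf R^g$ and $\Lambda^0(x)\succeq0$, then $x\in M$.

Given $\eta>0$, a Schur complement shows that $\Lambda(x+se)+\eta I\succeq0$ for large $s$. Thus $d(x,M)\le d(x+se,K_1)\le\gamma\eta\sqrt n$. Let $\eta\to0$.

It follows that the map $x\mapsto\Lambda^0(x)$ has kernel $M$, and that its range contains no nonzero positive semidefinite matrix. By separation, the range is orthogonal to a positive definite matrix. After an orthogonal change of basis, we may assume that $\Lambda(e)$ is diagonal and that this positive definite matrix is $\operatorname{diag}(r_j)$.

For a positive semidefinite block matrix $P=(P_{ij})$ with at most $n$ block rows, put $\operatorname{tr}_1P:=\sum_jP_{jj}$. The Cauchy–Schwarz inequality gives
$$P\preceq nI\otimes\operatorname{tr}_1P,\qquad\|\operatorname{tr}_1P\|\le\sqrt n\,\|P\|.\tag{2.3}$$
Let $X\in H_k^g$ and $\varepsilon:=\|\Lambda(X)_-\|$. Let $X':=\Pi X$, where $\Pi$ is the matrix of the orthogonal projection onto $M$. Below, $c$ denotes constants that depend only on $\Lambda$.

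*Claim 2:* $\|X-X'\|\le c\varepsilon$.

We have $\sum_jr_j\Lambda^0(X)_{jj}=0$. So the positive and negative parts of $\Lambda^0(X)$ have the same weighted sum of diagonal blocks. By (2.3), $\|\Lambda^0(X)_+\|\le c\|\Lambda^0(X)_-\|$. Compression does not increase the distance to the positive cone, so $\|\Lambda^0(X)_-\|\le\varepsilon$. Claim 2 follows because $\Lambda^0$ is injective on $M^\perp$. (If $\Lambda(e)$ is invertible, then $M=\mathbf R^g$ and there is nothing to prove.)

By Claim 2, $P:=\Lambda(X')_-$ has norm at most $c\varepsilon$. Both $\Lambda(X')$ and $P$ are supported on the blocks corresponding to the range of $\Lambda(e)$. Hence (2.3) gives $P\preceq c\,\Lambda(e)\otimes\operatorname{tr}_1P$. So $X'+c\,e\otimes\operatorname{tr}_1P$ lies in $K_k$, and its distance from $X$ is at most a constant times $\varepsilon$. $\square$

Recall that two cones $K,K'$ are *linearly regular* if $d(\cdot,K\cap K')$ is bounded by a constant times $\max\{d(\cdot,K),d(\cdot,K')\}$.

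**Corollary 2.1.** *Let $K_k$ and $K_k'$ be defined by $\Lambda$ and $\Lambda'$, in the same variables. Then $\{K_\infty,K'_\infty\}$ is linearly regular if and only if $\{K_1,K_1'\}$ is. For integer data, this is decidable.*

*Proof.* Adjoin to $\Lambda$ linear equations defining $M=\operatorname{span}K_1$. This does not change $K_k$, because $(v^*X_iv)_i\in K_1$ for every $X\in K_k$ and every vector $v$. Claim 2 above is now immediate. The last paragraph of that proof then shows that the new $\Lambda$ satisfies the hypothesis of Theorem 2.3. Modify $\Lambda'$ in the same way.

If $\{K_1,K_1'\}$ is linearly regular, then $\Lambda\oplus\Lambda'$ also satisfies that hypothesis. Theorem 2.3 and the estimate $\|\Lambda(X)_-\|\le c\,d(X,K_\infty)$, with its analogue for $\Lambda'$, show that $\{K_\infty,K_\infty'\}$ is linearly regular.

Conversely, compression gives $d(x,K_\infty)=d(x,K_1)$ for $x\in H_1^g$, and likewise for the other cone and the intersection. Decidability follows from Tarski's theorem. $\square$

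## 3. Nonlocal games

**Definition 3.1.** A *game* $G$ consists of finite nonempty sets of questions $s,t$ and answers $a,b$, a rational probability distribution $\pi(s,t)$, and a function $V(s,t,a,b)\in\{0,1\}$. Put $c_{stab}:=\pi(s,t)V(s,t,a,b)$.

A *measurement* on $\mathbf C^k$ is a finite family of positive semidefinite matrices with sum $I$. For finite $k$, let
$$\omega_k(G):=\max\sum_{s,t,a,b}c_{stab}\,\psi^*(E_{sa}\otimes F_{tb})\psi,$$
where $\psi\in\mathbf C^k\otimes\mathbf C^k$ is a unit vector, and $(E_{sa})_a$ and $(F_{tb})_b$ are measurements for all $s,t$. The *quantum value* is $\omega(G):=\sup_k\omega_k(G)\in[0,1]$.

Some authors require the measurements to consist of projections. By Naimark dilation, this affects neither $\omega(G)$ nor the existence of a $k$ with $\omega_k(G)=1$.

**Fact 3.1** ([8]). *There is an algorithm that turns each Turing machine into a game $G$ with the following property. If the machine halts on the empty input, then $\omega_k(G)=1$ for some $k$. Otherwise $\omega(G)\le1/2$.*

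**Fact 3.2** ([13]). *The property $\omega(G)=1$ is $\Pi^0_2$-complete.*

**Fact 3.3** ([19]). *There is a game $G_0$ with $\omega(G_0)=1$ and $\omega_k(G_0)<1$ for every $k$.*

An openness constant is a supremum over data of a minimum over preimages. The next lemma gives $\omega_k=\omega_k(G)$ the same shape: the first player supplies the data, and the second player is replaced by dual variables $W_t$. For a family $P=(P_{sa})$, write
$$R_{tb}(P):=\sum_{s,a}c_{stab}P_{sa}.$$

**Lemma 3.1.** *Let $k$ be finite, and let all matrices below belong to $H_k$.*

*(i) Suppose $P_{sa}\succeq0$ and $\sum_aP_{sa}\preceq P_0$ for all $s$. Then there are $W_t$ with $W_t\succeq R_{tb}(P)$ for all $t,b$, and $\sum_tW_t=\omega_kP_0$.*

*(ii) There are $P_{sa}\succeq0$ and $P_0$, with $\sum_aP_{sa}=P_0$ for all $s$ and $\|P_0\|=1$, such that*
$$W_t\succeq R_{tb}(P)\ \text{ for all }t,b\quad\Longrightarrow\quad\Big\langle\sum_tW_t,P_0\Big\rangle\ge\omega_k.$$

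*Proof.* We begin with a reformulation that underlies [18]. By the Schmidt decomposition, we may take $\psi=\sum_jd_j\,e_j\otimes e_j$ with $d_j\ge0$. With $D=\operatorname{diag}(d_j)$, we have $\psi^*(E\otimes F)\psi=\operatorname{tr}(ED\bar FD)$ for Hermitian $E,F$. Entrywise conjugation preserves measurements, so
$$\omega_k=\max\sum_{s,t,a,b}c_{stab}\operatorname{tr}(E_{sa}DF_{tb}D),\tag{3.1}$$
where the maximum is over measurements and over $D\succeq0$ with $\|D\|=1$.

We also need a factorization. If $D\succeq0$, $Q_a\succeq0$ and $\sum_aQ_a=D^2$, then $Q_a=DE_aD$ for some measurement $(E_a)$. Indeed, take $E_a=D^\dagger Q_aD^\dagger$ and add the projection onto $\ker D$ to one of these matrices.

(i) Since $c_{stab}\ge0$, we may enlarge one $P_{sa}$ for each $s$ and assume that $\sum_aP_{sa}=P_0$. Write $P_{sa}=P_0^{1/2}E_{sa}P_0^{1/2}$ with measurements $(E_{sa})_a$. Consider the dual pair of semidefinite programs
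$$\min\Big\{\lambda:\ W_t\succeq R_{tb}(E)\ \ \forall t,b,\quad\sum_tW_t\preceq\lambda I\Big\},$$
$$\max\Big\{\sum_{t,b}\langle R_{tb}(E),\sigma_{tb}\rangle:\ \sigma_{tb}\succeq0,\quad\sum_b\sigma_{tb}=\rho\ \ \forall t,\quad\operatorname{tr}\rho=1\Big\}.$$
Both are strictly feasible, so their values are equal and attained. Writing $\sigma_{tb}=DF_{tb}D$ with $D=\rho^{1/2}$, we see from (3.1) that the common value is at most $\omega_k$. Take optimal $W_t$, and enlarge one of them so that their sum is $\omega_kI$. The matrices $P_0^{1/2}W_tP_0^{1/2}$ have the required properties.

(ii) Take $E,F,D$ optimal in (3.1), and put
$$P_0:=D,\qquad P_{sa}:=D^{1/2}E_{sa}D^{1/2},\qquad U_{tb}:=D^{1/2}F_{tb}D^{1/2}.$$
Then $U_{tb}\succeq0$ and $\sum_bU_{tb}=P_0$. If $W_t\succeq R_{tb}(P)$ for all $t,b$, then
$$\Big\langle\sum_tW_t,P_0\Big\rangle=\sum_{t,b}\langle W_t,U_{tb}\rangle\ge\sum_{t,b}\langle R_{tb}(P),U_{tb}\rangle=\omega_k.\qquad\square$$

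## 4. Hoffman's constant

In this section, we specialize to the case where

$$\boxed{K_k\text{ is the cone of all }g\text{-tuples of positive semidefinite }k\times k\text{ matrices.}}$$

**Definition 4.1.** Let $A$ be a nonzero real $g\times m$ matrix, and put $\Phi_k:=\{U\in H_k^m:(AU)_i\preceq0\text{ for all }i\}$. Let $h_k(A)$ be the least $h$ such that
$$d(U,\Phi_k)\le h\,\|(AU)_+\|\qquad\text{for all }U\in H_k^m.$$
Put $h(A):=\sup_{k<\infty}h_k(A)$.

Thus $h_1(A)$ is the classical Hoffman constant of the homogeneous system $Au\le0$.

**Proposition 4.1.** *For finite $k$, $h_k(A)$ is the openness constant $\kappa_k$ of $T:=A^*$. In particular, $1/\|A\|\le h(A)<\infty$.*

*Proof.* This is the duality of [1, Theorem 4.1]. The cone $T(K_k)$ is closed, by Theorem 2.2 and [1, Theorem 2.1], and its polar is $\Phi_k$. So the compact convex sets $B\cap T(K_k)$ and $T(B\cap K_k)$ have the support functions $d(U,\Phi_k)$ and $\|(AU)_+\|$. Comparing them gives $h_k(A)=\kappa_k$. The bounds follow from $\|TX\|\le\|A\|\|X\|$ and Theorem 2.2. $\square$

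### Encoding a game

Fix a game $G$ and $0<\varepsilon\le1$. Consider positive semidefinite variables
$$P_0,\quad P_{sa},\quad W_t,\quad Q_{tb},\quad Q_0,\quad Z,$$
and let $\nu$ be their number. Define the *residuals*
$$r_s:=\sum_aP_{sa}-P_0,\qquad r_{tb}:=W_t-R_{tb}(P)-Q_{tb},\qquad r_0:=Z-2\sum_tW_t+P_0-Q_0.$$
Let $T_\varepsilon$ be the matrix of the linear map
$$X=\big(\varepsilon P_0,(\varepsilon P_{sa}),(\varepsilon W_t),(\varepsilon Q_{tb}),\varepsilon Q_0,Z\big)\ \longmapsto\ \big(P_0,(\varepsilon P_{sa}),(r_s/\varepsilon),(r_{tb}/\varepsilon),r_0/\varepsilon\big).$$
The weights make $Z$ the only expensive coordinate of a preimage. They also force the residuals to be small whenever the image has norm at most one.

**Theorem 4.1.** *For every game $G$, every $\varepsilon\in(0,1]$ and every finite $k$,*
$$\big|\,h_k(T_\varepsilon^*)-\max\{2\omega_k(G)-1,0\}\,\big|\le6\nu^2\varepsilon.$$

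*Proof.* Put $\beta:=\max\{2\omega_k-1,0\}$. By Proposition 4.1, it suffices to estimate the openness constant $\kappa_k$ of $T_\varepsilon$.

*Claim 1:* $\kappa_k\ge\beta-\nu\varepsilon$.

Take $P_0,P_{sa}$ from Lemma 3.1(ii). All residuals vanish for the positive semidefinite choices
$$W_t=\sum_bR_{tb}(P),\qquad Q_{tb}=W_t-R_{tb}(P),\qquad Q_0=P_0,\qquad Z=2\sum_tW_t.$$
So $Y:=(P_0,(\varepsilon P_{sa}),0)$ belongs to $T_\varepsilon(K_k)$, and $\|Y\|\le1+\nu\varepsilon$.

Every preimage $X\in K_k$ of $Y$ has the same $P_0,P_{sa}$ and zero residuals. It therefore satisfies $W_t\succeq R_{tb}(P)$ and $Z\succeq2\sum_tW_t-P_0$. By Lemma 3.1(ii),
$$\|X\|\ge\langle Z,P_0\rangle\ge2\omega_k-1.$$
Hence $\kappa_k\ge\beta/(1+\nu\varepsilon)\ge\beta-\nu\varepsilon$.

*Claim 2:* $\kappa_k\le\beta+6\nu^2\varepsilon$.

Let $Y\in B\cap T_\varepsilon(K_k)$. It prescribes positive semidefinite $P_0,P_{sa}$, with $\|P_0\|\le1$, and all the residuals, each of norm at most $\varepsilon$. We must choose the other variables so as to reproduce these residuals exactly.

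Let $\Delta$ be the sum of the absolute values of all the residuals. There are at most $\nu$ of them, so $\|\Delta\|\le\nu\varepsilon$. Each residual lies between $-\Delta$ and $\Delta$. In particular, $\sum_aP_{sa}\preceq P_0+\Delta$. Lemma 3.1(i) provides $W_t'\succeq R_{tb}(P)\succeq0$ with $\sum_tW'_t=\omega_k(P_0+\Delta)$.

Let $\tau$ be the number of questions $t$, and put
$$W_t:=W_t'+\Delta,\qquad Q_{tb}:=W_t-R_{tb}(P)-r_{tb},\qquad Z:=\beta P_0+(2\tau+3)\Delta,$$
$$Q_0:=Z-2\sum_tW_t+P_0-r_0=(\beta-2\omega_k+1)P_0+(3-2\omega_k)\Delta-r_0.$$
These matrices are positive semidefinite and give the prescribed residuals. So they define a preimage $X\in K_k$ of $Y$.

Every variable other than $Z$ lies between $0$ and $P_0+4\Delta$, and hence has norm at most $5\nu$. Since $2\tau+3\le\nu$, we also have $\|Z\|\le\beta+\nu^2\varepsilon$. Therefore $\|X\|\le\beta+\nu^2\varepsilon+5\nu^2\varepsilon$, which proves Claim 2. $\square$

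### The constant cannot be approximated

An algorithm *approximates $h$ within the factor $f(A)$* if, for every nonzero integer matrix $A$, it returns a rational number between $h(A)/f(A)$ and $f(A)h(A)$. No bound on its running time is imposed.

**Theorem 4.2.** *Let $L$ denote the size of the nonzero integer matrix $A$.*

*(i) We have $2^{-cL}\le h(A)\le2^{cL}$ for an absolute constant $c$.*

*(ii) If $\theta<1$, no algorithm approximates $h$ within the factor $2^{L^\theta}$.*

*(iii) No algorithm approximates $h$ within a factor that is a computable function of the numbers of rows and columns of $A$.*

*Proof.* (i) Combine Proposition 4.1 with the proof of Theorem 2.2. The forms $a_i$ are now coordinates, and adjoining unit rows to $A^*$ keeps all minors at most $2^L$ in absolute value.

(ii), (iii) Suppose such an algorithm exists. After enlarging $\theta$ to a rational number below one and rounding up, we may assume that its factor $f(A)$ is a computable positive integer.

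Given a Turing machine, compute the game $G$ of Fact 3.1 and a common denominator $p$ of the numbers $c_{stab}$. For $q=1,2,\dots$, let $\varepsilon=2^{-q}$ and $A_q:=p\,T_\varepsilon^*$. This is an integer matrix of size $O(q)$, and its numbers of rows and columns do not depend on $q$. Hence $f(A_q)^22^{-q}\to0$, and we can search for a $q$ with
$$12\nu^2\,2^{-q}f(A_q)^2<1.$$

Let $\hat h$ be the output of the algorithm on $A_q$. We have $p\,h(A_q)=h(T^*_\varepsilon)$. By Theorem 4.1, this number exceeds $1/2$ if the machine halts, and is at most $6\nu^22^{-q}$ otherwise. So $p\hat h>1/(2f(A_q))$ in the first case, and $p\hat h<1/(2f(A_q))$ in the second. This decides the halting problem, which is impossible. $\square$

**Remark 4.1.** Each $h_k(A)$ can be computed to any accuracy. Consequently, there is no computable choice of a size $k(A)$ for which $h(A)\le2h_{k(A)}(A)$ always holds.

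### Alternating projections

For a nonzero integer matrix $A$, put $\eta:=1/\sum_{i,j}|A_{ij}|$, so that $\eta\|A\|\le1$. The system $AU\preceq0$ can be solved by projecting alternately onto
$$S_k:=H_k^m\times(-K_k)\qquad\text{and}\qquad V_k:=\{(U,\eta AU):U\in H_k^m\}.$$
One *step* is a projection onto $S_k$ followed by a projection onto $V_k$. Let $j(A)$ be the least number of steps that at least halves the distance to $S_k\cap V_k$, for every finite $k$ and every starting point in $V_k$.

**Corollary 4.1.** *We have $\frac14(h(A)/\eta)^2\le j(A)\le6(h(A)/\eta)^2$. Thus $j(A)$ is finite, but no algorithm approximates it within a constant factor.*

*Proof.* Write $S,V$ for $S_k,V_k$. For $v=(U,\eta AU)$, we have
$$d(v,S)=\eta\|(AU)_+\|,\qquad d(U,\Phi_k)\le d(v,S\cap V)\le\sqrt2\,d(U,\Phi_k).$$
Let $\mu$ be the least constant with $d(v,S\cap V)\le\mu\,d(v,S)$ for all $k$ and all $v\in V$. Then $1\le h(A)/\eta\le\mu\le\sqrt2\,h(A)/\eta$.

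Successive iterates satisfy
$$d(v_{i+1},S\cap V)^2\le d(v_i,S\cap V)^2-d(v_i,S)^2\le(1-\mu^{-2})\,d(v_i,S\cap V)^2.$$
Hence $j(A)\le\lceil\mu^2\ln4\rceil\le3\mu^2$.

By Pythagoras, $\|v_i-v_{i+1}\|^2\le d(v_i,S)^2-d(v_{i+1},S)^2$. Summing and using Cauchy–Schwarz gives $\|v_0-v_j\|\le\sqrt j\,d(v_0,S)$. For $j=j(A)$, it follows that $d(v_0,S\cap V)\le2\sqrt{j}\,d(v_0,S)$, so $\mu^2\le4j(A)$. The last assertion now follows from Theorem 4.2. $\square$

## 5. One icecream cone makes openness undecidable

Call a system *elementary* if $T$ is a coordinate projection, the $\Lambda_i$ have integer entries, and $\Lambda$ is block diagonal with one $2\times2$ block and all other blocks of size one. For scalar variables, the constraints are linear inequalities together with one three-dimensional icecream cone constraint.

To a game $G$ we attach the system with variables $P_0,P_{sa},W_t,Z$, constraints
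$$P_{sa}\succeq0,\qquad\sum_aP_{sa}\preceq P_0,\tag{5.1}$$
$$W_t\succeq R_{tb}(P),\qquad\begin{pmatrix}Z&P_0\\P_0&P_0-\sum_tW_t\end{pmatrix}\succeq0,\tag{5.2}$$
and $T$ the projection onto $(P_0,(P_{sa}))$. After denominators are cleared, this system is elementary. Let $\nu$ now denote its number of variables, and let $C_k$ be the closed cone defined by (5.1).

**Theorem 5.1.** *For the system attached to $G$ and every finite $k$, we have $\operatorname{cl}T(K_k)=C_k$. If $\omega_k(G)=1$, then $T(K_k)$ is not closed. If $\omega_k(G)<1$, then $T(K_k)=C_k$ and*
$$\frac1{\nu\,(1-\omega_k(G))}\le\kappa_k\le\frac\nu{1-\omega_k(G)}.$$

*Proof.* Clearly $T(K_k)\subseteq C_k$. Let $(P_0,(P_{sa}))\in C_k$, and choose $\lambda\in(0,1]$ with $\gamma:=1-\lambda\omega_k>0$. Apply Lemma 3.1(i) to $\lambda P_0$ and $\lambda P_{sa}$. This gives $W_t\succeq R_{tb}(\lambda P)$ with $P_0-\sum_tW_t=\gamma P_0$. With $Z:=P_0/\gamma$, the block in (5.2) is
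$$\begin{pmatrix}1/\gamma&1\\1&\gamma\end{pmatrix}\otimes P_0\succeq0.$$
Hence $(P_0,(\lambda P_{sa}))\in T(K_k)$. Letting $\lambda\uparrow1$ proves that $\operatorname{cl}T(K_k)=C_k$.

If $\omega_k<1$, we may take $\lambda=1$, so $T(K_k)=C_k$. Every coordinate of the preimage just constructed lies between $0$ and $P_0/\gamma$. This gives the upper bound on $\kappa_k$.

Now let $Y=(P_0,(P_{sa}))$ be as in Lemma 3.1(ii). Then $Y\in C_k$ and $\|Y\|\le\nu$. Suppose $Y$ has a preimage in $K_k$. Pairing each entry of the block in (5.2) with $P_0\succeq0$ yields
$$\begin{pmatrix}\langle Z,P_0\rangle&1\\1&1-\langle\sum_tW_t,P_0\rangle\end{pmatrix}\succeq0.$$
The upper left entry is at most $\|Z\|$, and the lower right entry is at most $1-\omega_k$. Therefore
$$\|Z\|\,(1-\omega_k)\ge1.$$
If $\omega_k=1$, this is impossible, so $Y\notin T(K_k)$. If $\omega_k<1$, it gives the lower bound on $\kappa_k$. $\square$

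**Theorem 5.2.** *The following hold for elementary systems, and also for the class of all integer systems.*

*(i) The property "$T$ is open relative to $K_\infty$" is $\Sigma^0_2$-complete. The reduction can be chosen to produce only systems that are open relative to $K_k$ for every finite $k$.*

*(ii) The properties "$T(K_k)$ is closed for every finite $k$" and "$T$ is open relative to $K_k$ for every finite $k$" are both $\Pi^0_1$-complete.*

*Proof.* For an integer system and finite $j,k$, each of the statements "$\kappa_k\le j$", "$\kappa_k<\infty$" and "$T(K_k)$ is closed" is a first-order sentence over the real field. So each is decidable by Tarski's theorem, and the properties in (ii) are $\Pi^0_1$. By Theorem 2.1, the property in (i) says $\exists j\,\forall k\ \kappa_k\le j$, so it is $\Sigma^0_2$. It remains to prove hardness for elementary systems.

(i) Given $G$, let $G'$ be the game that plays either $G$ or the game $G_0$ of Fact 3.3, each with probability $1/2$, using disjoint sets of questions. Then
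$$\omega_k(G')\le\tfrac12\big(\omega_k(G)+\omega_k(G_0)\big)<1\qquad\text{for every }k.$$
Together with tensor products of strategies, this shows that $\omega(G')=\frac12(\omega(G)+1)$.

By Theorem 5.1, the system attached to $G'$ is open relative to $K_k$ for every finite $k$. By Theorems 5.1 and 2.1, it is open relative to $K_\infty$ exactly when $\omega(G')<1$, that is, when $\omega(G)<1$. Apply Fact 3.2.

(ii) For the system attached to $G$, Theorem 5.1 shows that both properties are equivalent to "$\omega_k(G)<1$ for all $k$". For the game of Fact 3.1, this says that the machine does not halt. $\square$

### Property (G), strong CHIP and linear regularity

Two closed convex cones $K,K'$ have *property (G)* if $\delta B\cap(K+K')\subseteq(B\cap K)+(B\cap K')$ for some $\delta>0$. They have *strong CHIP* if, at each common point, the normal cone of $K\cap K'$ is the sum of their normal cones.

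**Corollary 5.1.** *For an elementary system, let $N$ be the kernel of $T$ in $H_\infty^g$. The following are equivalent, and each is a $\Sigma_2^0$-complete property of the system:*

*(i) $K_\infty+N$ is closed;*

*(ii) $\{K_\infty,N\}$ has property (G);*

*(iii) $\{K_\infty^\ominus,N^\perp\}$ has strong CHIP;*

*(iv) $\{K_\infty^\ominus,N^\perp\}$ is linearly regular.*

*Proof.* The map $T$ is the orthogonal projection onto $N^\perp$. By [1, Facts 2.1, 3.1 and 3.2], (i) and (iii) say that $T(K_\infty)$ is closed, while (ii) and (iv) say that $T$ is open relative to $K_\infty$. Apply Theorems 2.1 and 5.2. $\square$

**Remark 5.1.** Neither a $\Sigma_2^0$-complete set nor its complement is computably enumerable. So no sound scheme of mechanically checkable finite certificates covers all open elementary systems, and none covers all the others. A $\Sigma^0_2$-complete set is also undecidable relative to any $\Pi^0_1$ oracle. Thus openness relative to $K_\infty$ would remain undecidable even if one could test, for every integer system, whether all the finite-dimensional images $T(K_k)$ are closed.

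**Remark 5.2.** Any nonpolyhedral cone of our type can replace the icecream cone, at the cost of finitely many fixed real coefficients. Let $M_k$ be the cones of a fixed linear matrix inequality, with $M_1$ not polyhedral. By Mirkil's theorem [12], some linear image $\Theta(M_1)\subseteq\mathbf R^2$ is not closed. Choose coordinates in which $(1,0)$ is a missing boundary point and $(1,1)$ is an interior point. Then $(1,\gamma)\in\Theta(M_1)$ for $0<\gamma\le1$. Replace the block in (5.2) by
$$Z\in M_k,\qquad\Theta Z=\Big(P_0,\ P_0-\sum_tW_t\Big),\qquad\sum_tW_t\preceq P_0.$$
Again $\kappa_\infty<\infty$ if and only if $\omega(G)<1$.

Indeed, if $\omega=\omega(G)<1$, enlarge one $W_t$ from Lemma 3.1(i) so that $\sum_tW_t=\omega P_0$. Then take $Z=z\otimes P_0$, for a fixed $z\in M_1$ with $\Theta z=(1,1-\omega)$. Conversely, suppose $\kappa_\infty<\infty$. As before, $T(K_k)$ is dense in $C_k$, and hence equal to it. Pairing bounded preimages of the points from Lemma 3.1(ii) with $P_0$ gives a bounded sequence $z_k\in M_1$ with $\Theta z_k=(1,\gamma_k)$ and $0\le\gamma_k\le1-\omega_k$. If $\omega=1$, a cluster point would give $(1,0)\in\Theta(M_1)$, a contradiction.

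**Remark 5.3.** The constraints (5.1)–(5.2) are strictly feasible, and $x\mapsto\Lambda(x)$ is injective. After a congruence, the $K_k$ are therefore the positive cones of an operator system in $M_2(\mathbf C)\oplus\mathbf C^{n-2}$. The complexification of $\ker T$ is the kernel of the completely positive map that lists the slacks in (5.1). In the terminology of [9], this kernel is *order proximinal* exactly when $T(K_1)$ is closed, and *completely order proximinal* exactly when $T(K_k)$ is closed for all finite $k$.

The magic square game has $\omega_1<1=\omega_4$ [3]. By Theorem 5.1, it yields a kernel that is order proximinal but not completely order proximinal. By the proof of Theorem 5.2(ii), complete order proximinality is undecidable for these operator systems.
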